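# Pruning for Symmetric Submodular Objectives: Ratio 0.614, and a Tight 2−√2 from a Random Prefix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruning algorithm shrinks a ground set while keeping a good solution for every budget in a range. Under size constraints and with polynomially many queries, the best retention ratio for monotone submodular objectives is $1-1/e\approx0.632$. For symmetric objectives, such as hypergraph cuts and mutual information, the same upper bound holds, but the best known ratio was $0.5029$.

We give a deterministic polynomial-time algorithm that keeps $O(k)$ elements and retains a $0.614$ fraction of the optimum for all size budgets up to $k$. It applies to nonnegative symmetric submodular functions and to their sums with monotone ones. For large budgets, we obtain the same ratio in expectation in one random-order pass, storing $O(k^2)$ elements. When only an arbitrarily small constant fraction of the stream arrives in random order, as a prefix, we prove that the optimal small-memory ratio is exactly $2-\sqrt2$. The exact offline and random-order ratios remain open, between $0.614$ and $1-1/e$.

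## 1 INTRODUCTION

Subset selection often asks for a few items out of a very large collection $\mathcal U$. An exact solver becomes usable if most of $\mathcal U$ can be discarded first, and this work is best shared among many budgets. Nath and Kuhnle [1] formalized the task and gave guarantees for monotone objectives. We study it under size constraints. Write $n=|\mathcal U|$ and $f_\tau(X)=\max\{f(S):S\subseteq X,\ |S|\le\tau\}$.

**Problem definition (Pruning).** Given a value oracle for $f:2^{\mathcal U}\to\mathbb R_+$ and a largest budget $k$, find a small set $\mathcal U'\subseteq\mathcal U$ with $f_\tau(\mathcal U')\ge\alpha f_\tau(\mathcal U)$ for all integers $1\le\tau\le k$. We call $\alpha$ the retention ratio.

For monotone submodular objectives, the best ratio with polynomially many queries is $1-1/e$ [2]. Many standard objectives are instead *symmetric*, meaning that $f(S)=f(\mathcal U\setminus S)$. Examples are the cut function in the experiments of [1], hypergraph cuts, and the mutual information between selected and unselected variables.

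For general nonnegative submodular objectives, ratio $1/2-\varepsilon$ is known [2, 4]. Rubinstein and Zhao [3] showed that symmetry gives $0.5029$, in one random-order pass. They also showed that $1-1/e$ cannot be exceeded, and asked for the best ratio. Since *finding* a solution with ratio above $1/2$ takes exponentially many queries even for symmetric functions [5], one might expect the answer to be near $1/2$.

> *How much does pruning lose when monotonicity is replaced by symmetry, and how much randomness in the input order is needed to keep that loss small?*

**Contributions.** We show that the loss is less than $0.019$. Let

$$\alpha^\star=\frac{e+\sqrt2-3}{\sqrt2\,e-2}=0.61407\ldots$$

1. A deterministic polynomial-time algorithm, ReservePrune, keeps $O(k/\varepsilon^3)$ elements and has ratio $\alpha^\star-\varepsilon$ for all budgets simultaneously (Theorem 1).
2. One random-order pass with $O_\varepsilon(k^2)$ stored elements gives expected ratio $\alpha^\star-\varepsilon-\tau^{-1/2}$ at each budget $\tau$ (Theorem 2). For large budgets this closes about 86% of the gap left in [3].
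3. Suppose that a small random sample arrives first and an adversary orders the rest. As the sampling rate tends to zero, the optimal ratio with poly$(k)$ stored elements is $2-\sqrt2\approx0.586$. This holds for symmetric objectives and also for monotone ones (Theorems 2 and 3).

The proof makes non-monotonicity work in our favor. Greedy selection loses value when added elements damage the optimal set $O$. We show that, under symmetry, large damage forces $O$ to keep a large marginal value on top of one of any two disjoint sets held in reserve. We then build reserves that recover this marginal value in full. The quantity that hurts greedy selection therefore improves a second solution, and the pruned set contains both.

**Organization.** Sections 1.1 and 1.2 cover earlier work and notation. Section 2 presents the offline algorithm. Section 3 gives the one-pass algorithm and the matching bound for random prefixes. Section 4 lists open problems. The appendices prove the supporting statements.

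### 1.1 Related Work

**Pruning and streaming.** Kuhnle [2] obtains ratio $1/2-\varepsilon$ with $O(k/\varepsilon)$ elements from disjoint greedy runs, a device that we also use. Alaluf et al. [4] obtain that ratio in arbitrary order. Our stream algorithm follows [3] in building greedy sequences on a prefix and keeping the later elements that beat them. As in those works, extracting the solution from $\mathcal U'$ may take time exponential in $k$.

Proposition 1.1 of [3] shows that exceeding $1-1/e$ on symmetric functions needs $n^{\Omega(k)}$ queries offline, and a linear buffer in random order. With a number of queries exponential in $k$, ratio $1-1/e-\varepsilon$ is attainable offline for all nonnegative submodular functions [6].

**Coresets and the constant $2-\sqrt2$.** Mirrokni and Zadimoghaddam [7] obtained this constant for monotone randomized composable coresets, by running greedy beyond the budget. Fu, Zhang and Tao [8] showed that it is the polynomial-query barrier for consistent monotone maximization. Our Proposition 1 and our hard instance are relatives of these results. What is new in Proposition 1 is that it needs no monotonicity and gains an extra term $\Delta(O\mid Z)$. Its time-varying scores are inspired by distorted greedy algorithms [9].

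**Greedy selection without monotonicity.** Lemma 2 is the analysis of Random Greedy [10], in the refined form that Mualem and Feldman [11] gave for partially monotone functions. Proposition 3 uses the derandomization of Buchbinder and Feldman [12]. The windows, reinsertion and thinning in Proposition 4 come from Agrawal et al. [13] and Liu et al. [14]. We prove the versions that we need.

### 1.2 Preliminaries and Notation

Write $\Delta(T\mid S)=f(S\cup T)-f(S)$, $S+v=S\cup\{v\}$ and $x_+=\max\{x,0\}$. The symbol $\bot$ is an empty choice, with $S+\bot=S$. Submodularity means that $\Delta(T\mid S)\ge\Delta(T\mid S')$ whenever $S\subseteq S'$ and $T\cap S'=\emptyset$. A function is *posimodular* if

$$f(S)+f(T)\ge f(S\setminus T)+f(T\setminus S)\qquad\text{for all }S,T.$$

Symmetric submodular functions are posimodular, as one sees by applying submodularity to $S$ and $\mathcal U\setminus T$. Monotone functions are posimodular too, and the property is preserved by sums.

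**Throughout, $f$ is nonnegative, submodular and posimodular.** Taking $S=T$ gives $f(S)\ge f(\emptyset)$. We may therefore subtract $f(\emptyset)$ and assume that $f(\emptyset)=0$.

**Fact 1** ([10, Lemma 2.2]). *Let $g$ be nonnegative and submodular. If a random set $R$ contains each element with probability at most $q$, then $\mathbb E\,g(R)\ge(1-q)g(\emptyset)$.*

Applying this to $g(R)=f(S\setminus R)$ gives the first inequality below. Deleting a uniformly random set of $|S|-\tau$ elements then gives the second.

$$\mathbb E f(S\setminus R)\ge(1-q)f(S),\qquad f(S)\le\max\{1,|S|/\tau\}\,f_\tau(S).\tag{1}$$

Our algorithms have an integer accuracy parameter $r\ge8$ and use the scales

$$\mathcal B=\{\lfloor k(1+1/r)^{-i}\rfloor:i\ge0\}\setminus\{0\}.$$

Every integer $1\le j\le k$ has a scale $b\in\mathcal B$ with $j\le b\le(1+1/r)j$. Also, $\sum_{b\in\mathcal B}b^c\le(r+1)k^c$ for all $c\ge1$.

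## 2 RESERVEPRUNE: PRUNING WITHOUT MONOTONICITY

Section 2.1 analyzes the two ingredients of the algorithm, and Section 2.2 combines them to prove the following theorem.

**Theorem 1.** *Let $f$ be nonnegative, submodular and posimodular, and let $0<\varepsilon<1$. With $r=\lceil8/\varepsilon\rceil$, ReservePrune is deterministic, runs in polynomial time and makes $O(nk^3/\varepsilon^3)$ queries. Its output has size $O(k/\varepsilon^3)$ and satisfies*

$$f_\tau(\mathcal U')\ge(\alpha^\star-\varepsilon)f_\tau(\mathcal U)\qquad\text{for all }1\le\tau\le k.$$

### 2.1 Reserves and Damage

For an integer $b\ge1$, let $\lambda_b$ be the real number with $\sum_{i\ge1}(\lambda_b-i)_+=b^2$, and put $m_b=\lceil\lambda_b\rceil$. The sum lies between $(\lambda_b-1)^2/2$ and $\lambda_b^2/2$. Hence $\lambda_b\ge\sqrt2\,b$ and $m_b\le4b$.

> **Algorithm 1: Reserve$(b)$**
>
> 1. Set $Z\gets\emptyset$.
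> 2. Perform $r$ *runs*. In each run:
>    - Set $H\gets\emptyset$.
>    - For $i=1,\dots,m_b$, give each $v\notin Z\cup H$ the score
>      $$s(v)=\Delta(v\mid H)+\frac{(\lambda_b-i)_+}{b}\,\Delta(v\mid Z\cup H),$$
>      and put $s(\bot)=0$. Add to $H$ the highest-scoring choice among $\bot$ and the candidates offered at this step.
>    - Set $Z\gets Z\cup H$.
> 3. Return $Z$.

We call the output a *$b$-reserve*, whichever candidates were offered. It *dominates* an element $v\notin Z$ if, at every step, the score of $v$ was at most the score of the choice made.

Our main technical result says that a reserve can stand in for the dominated part of any solution. The reserve is built without knowing the other part.

**Proposition 1.** *Let $Z$ be a $b$-reserve, and let $O=A\sqcup B$ be disjoint from $Z$. Suppose that $|B|\le b$ and that $Z$ dominates every element of $B$. Then some $R\subseteq Z$ with $|R|\le b$ satisfies*

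$$f(A\cup R)\ge\Big(2-\sqrt2-\frac2r\Big)f(O)+(\sqrt2-1)\,\Delta(O\mid Z).$$

To use the last term, we relate it to non-monotonicity. For $O\subseteq V\subseteq\mathcal U$, define the *damage*

$$\rho(O,V)=f(O)-\min_{O\subseteq W\subseteq V}f(W).$$

It lies in $[0,f(O)]$.

**Lemma 1.** *If $Z$, $Z'$ and $V$ are pairwise disjoint and $O\subseteq V$, then*

$$\Delta(O\mid Z)+\Delta(O\mid Z')\ge2\rho(O,V).$$

Together these give a guarantee that improves with the damage.

**Proposition 2.** *For each $b\in\mathcal B$, let $Z_b,Z_b'\subseteq\mathcal U\setminus V$ be two disjoint $b$-reserves. Let $K$ contain all these reserves, and every element of $V$ that at least one of them fails to dominate. Then every $O\subseteq V$ with $|O|\le\tau\le k$ satisfies*

$$f_\tau(K)\ge\Big(1-\frac1r\Big)\Big[\Big(2-\sqrt2-\frac2r\Big)f(O)+(\sqrt2-1)\rho(O,V)\Big].\tag{2}$$

The guarantee for greedy selection moves in the opposite direction.

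**Lemma 2.** *Let $O\subseteq V$ and $0<\theta\le1$. Let $S_0=\emptyset,S_1,\dots,S_N$ be random subsets of $V$ such that, for all $v\in V$ and $0\le i<N$,*

$$\Pr[v\in S_i]\le1-(1-1/N)^i,\qquad \mathbb E f(S_{i+1})-\mathbb E f(S_i)\ge\frac\theta N\,\mathbb E\,\Delta(O\mid S_i).$$

*Then*

$$\mathbb E f(S_N)\ge\theta\Big[\Big(1-\frac1e\Big)f(O)-\Big(1-\frac2e\Big)\rho(O,V)\Big].\tag{3}$$

**Proposition 3.** *There is a deterministic polynomial-time procedure Greedy$(V,b)$ that makes $O(nb^3)$ queries and returns a set of at most $b$ elements. For every $O\subseteq V$ with $|O|\le b$, the value of this set is at least the bracket in (3).*

### 2.2 The Pruning Algorithm: ReservePrune

The reserves may use up valuable elements of the optimum. We therefore build $r$ disjoint pairs of reserve families, so that some pair uses up little.

> **Algorithm 2: ReservePrune**
>
> 1. Set $X\gets\mathcal U$.
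> 2. For $l=1,\dots,2r$:
>    - For each $b\in\mathcal B$, run Reserve$(b)$. At each step offer all elements of $X$ that this call has not yet chosen.
>    - Let $P_l$ be the union of these reserves, and set $X\gets X\setminus P_l$.
> 3. For $l=1,\dots,r$, put $V_l=\mathcal U\setminus(P_{2l-1}\cup P_{2l})$. Run Greedy$(V_l,b)$ for each $b\in\mathcal B$.
> 4. Return the union $\mathcal U'$ of all the sets $P_l$ and all the greedy outputs.

**Proof of Theorem 1.** The reserves take at most $2r\sum_b rm_b=O(r^3k)$ steps, each using $O(n)$ queries and adding at most one element. The greedy calls add $O(r^2k)$ elements and use $O(r^2nk^3)$ queries. This proves the size and query bounds.

Fix $\tau$ and an optimal set $O^*$ for it. The sets $P_{2l-1}\cup P_{2l}$ are disjoint. By (1) applied to a uniformly random $l$, some $l$ has

$$f(O)\ge(1-1/r)f(O^*),\qquad\text{where } O=O^*\cap V_l.$$

An element outside $\mathcal U'$ was offered at every step of every reserve, so all the reserves dominate it. Hence (2) holds with $V=V_l$ and $K=\mathcal U'$.

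Next choose $b\in\mathcal B$ with $\tau\le b\le(1+1/r)\tau$. By Proposition 3 and (1), $f_\tau(\mathcal U')$ is at least $1-1/r$ times the bracket in (3). Average the two bounds with the weights

$$\frac{1-2/e}{\sqrt2-2/e}\ \text{ on (2)},\qquad\frac{\sqrt2-1}{\sqrt2-2/e}\ \text{ on (3)}.\tag{4}$$

The damage cancels, and the weighted average of $2-\sqrt2$ and $1-1/e$ is $\alpha^\star$. Therefore

$$f_\tau(\mathcal U')\ge(1-1/r)(\alpha^\star-2/r)f(O)\ge(\alpha^\star-4/r)f(O^*).\qquad\blacksquare$$

## 3 PRUNING IN ONE PASS

Give each element an independent uniform time in $[0,1]$. In a *$p$-random stream*, the elements with time at most $p$ arrive first, in order of time, and an adversary orders the others. The algorithm knows the length of the prefix, so it can generate the prefix times itself. The case $p=1$ is the usual random-order model.

As in [3], the algorithm may query only sets of stored elements, and a discarded element cannot be recovered. We measure memory by the number of stored elements, including the one that has just arrived. The output consists of stored elements.

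**Theorem 2.** *Let $f$ be nonnegative, submodular and posimodular. Let $0<\varepsilon<1$, $0<p\le1$ and $r=\lceil\max\{8/\varepsilon,2/p\}\rceil$. There is a one-pass algorithm for $p$-random streams that stores $O(r^5k^2)$ elements and makes $\mathrm{poly}(k,r)$ queries per element. For every $1\le\tau\le k$, its output satisfies:*

*(a) $\mathbb E f_\tau(\mathcal U')\ge(2-\sqrt2-\varepsilon)f_\tau(\mathcal U)$;*

*(b) if $p=1$, then also $\mathbb E f_\tau(\mathcal U')\ge(\alpha^\star-\varepsilon-\tau^{-1/2})f_\tau(\mathcal U)$.*

Part (a) cannot be improved as $p\to0$.

**Theorem 3.** *Let $k\ge4$ and $n_0\ge Mk^3$. Consider a randomized one-pass algorithm that stores at most $M$ elements, with unlimited computation and queries. There are a nonnegative symmetric submodular function on $2n_0+1$ elements and a $p$-random stream for which*

$$\mathbb E f_k(\mathcal U')\le\big(2-\sqrt2+p+O(1/k)\big)f_k(\mathcal U).$$

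*The same holds for a monotone submodular function on $n_0+1$ elements.*

### 3.1 The One-Pass Algorithm

> **Algorithm 3: ReservePrune-Stream**
>
> 1. For each $b\in\mathcal B$ in parallel, split $[0,1/r]$ into $rm_b$ equal windows. Run Reserve$(b)$, offering one window at each step. Call the result $Z_b$.
> 2. Do the same on $(1/r,2/r]$, obtaining $Z_b'$.
> 3. Let $V$ be the set of elements with time greater than $2/r$. Keep each element of $V$ that some reserve fails to dominate.
> 4. If $p=1$, also run the procedure of Proposition 4 on $V$, in parallel with Step 3.
> 5. Return the reserves and everything kept in Steps 3 and 4.

Within a window, each call to Reserve stores only its best candidate so far. The stored reserves suffice to evaluate all scores in Step 3.

**Lemma 3.** *Step 3 keeps $O(r^4k^2)$ elements in expectation.*

**Proposition 4.** *Suppose that $V$ arrives in uniformly random order and $|V|$ is known. A one-pass procedure, using $O(r^2k^2)$ stored elements and $\mathrm{poly}(k,r)$ queries per element, returns a set $D$ with the following property. For every $O\subseteq V$ with $|O|\le\tau\le k$,*

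$$\mathbb E f_\tau(D)\ge\Big(1-\frac1r\Big)\Big[\Big(1-\frac1e\Big)f(O)-\Big(1-\frac2e\Big)\rho(O,V)\Big]-\frac{f_\tau(\mathcal U)}{\sqrt\tau}.$$

**Proof of Theorem 2.** Fix $\tau$ and an optimal set $O^*$, and let $O=O^*\cap V$. By (1), $\mathbb E f(O)\ge(1-2/r)f(O^*)$.

Proposition 2 applies with $K=\mathcal U'$, whatever the order of $V$. Since the damage is nonnegative, it gives expected ratio at least $2-\sqrt2-5/r$.

If $p=1$, condition on Steps 1 and 2. This fixes $V$, $O$ and $\rho(O,V)$, and leaves the order of $V$ uniform. Average (2) and Proposition 4 with the weights (4), and then remove the conditioning. The expected ratio is at least $\alpha^\star-5/r-\tau^{-1/2}$.

Finally, stop Step 3 once it has kept $r$ times the bound of Lemma 3. The memory is then always $O(r^5k^2)$. By Markov's inequality, the output changes with probability at most $1/r$, which costs at most $1/r$ in each ratio. ∎

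### 3.2 A Matching Bound for Random Prefixes

The hard instance hides a set $B$ that cannot be recognized until one special element arrives. Let $\beta=1-1/\sqrt2$. Define $\psi(t)=\frac\beta2(\sqrt2-t)_+^2$, and define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(t)=\begin{cases}\beta(1+\sqrt2-t),&t\le\sqrt2,\\ \beta e^{\sqrt2-t},&t\ge\sqrt2.\end{cases}$$

Differentiating and comparing values at $0$ shows that

$$\varphi+\varphi'+\psi=1,\qquad\varphi(t)+\psi(t)=\beta(1+t)\ \text{ for }t\le\sqrt2.\tag{5}$$

Let $\delta=1/(k-1)$. Take a set $Y$ of size $n_0$, a subset $B\subseteq Y$ of size $k-1$, and one further element $v^*$. For $S\subseteq Y+v^*$, put

$$t=\delta|S\cap(Y\setminus B)|,\qquad s=\delta|S\cap B|,\qquad x=\mathbf 1[v^*\in S],$$

and define

$$g(S)=\min\big\{1-\delta,\ \varphi(t+\min\{s,\delta\})+(s-\delta)_+\varphi'(t+\delta)+x\,\psi(t+\delta)\big\}.$$

We make the function symmetric by padding; a reduction from monotone to symmetric objectives also appears in [3]. Add a set $Q$ of $n_0$ new elements. With $z=|S\cap Q|/n_0$, define

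$$f(S)=(1-z)\,g(S\setminus Q)+z\,g\big((Y+v^*)\setminus S\big).$$

**Proposition 5.** *The function $g$ is monotone and submodular. The function $f$ is symmetric and submodular. Both take values in $[0,1-\delta]$.*

**Proof of Theorem 3.** By (5), the second term in the minimum equals $1-\delta\varphi'(\delta)\ge1-\delta$ at $B+v^*$. Thus $f_k(\mathcal U)=1-\delta$.

A set $S$ of size at most $k$ that misses $B$ has $s=0$ and $t\le1+\delta\le\sqrt2$. By (5) again,

$$f(S)\le\varphi(t)+\psi(t)+k/n_0\le2-\sqrt2+O(1/k).\tag{6}$$

Choose $B$ uniformly at random. The adversary presents the elements outside the prefix in a fixed order that is independent of $B$ and puts $v^*$ last. With probability $1-p$, the element $v^*$ is outside the prefix. Fix any such arrival order, and fix the coins of the algorithm.

Until $v^*$ arrives, run the algorithm against the reference oracle

$$f^0(S)=(1-z)\min\{1-\delta,\varphi(\delta|S\cap Y|)\}+z(1-\delta),$$

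which does not depend on $B$. We claim that $f^0(S)=f(S)$ whenever $|S|\le M$, $v^*\notin S$ and $|S\cap B|\le1$. The first terms agree because $s\le\delta$. For the second terms, the complement of $S$ contains at least $n_0-M-k\ge k(2+\ln k)$ elements of $Y\setminus B$. Since $\varphi(t)=1-\beta e^{\sqrt2-t}$ for $t\ge\sqrt2$, the value of $g$ on that complement is $1-\delta$.

In the reference execution, at most $n_0M$ pairs of elements of $Y$ are ever stored together. Each pair lies inside $B$ with probability at most $(k/n_0)^2$. The memory just before $v^*$ arrives meets $B$ with probability at most $Mk/n_0$. So, except with probability $2Mk^2/n_0\le2/k$, neither event occurs.

In that case the real execution agrees with the reference execution up to the last arrival, and its output misses $B$. Hence (6) bounds $f_k(\mathcal U')$ except with probability $p+2/k$. Averaging over $B$ gives a fixed instance as claimed. For the monotone statement, omit $Q$ and use $g$. ∎

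## 4 CONCLUDING REMARKS AND FUTURE DIRECTIONS

Under size constraints, symmetric submodular objectives can be pruned almost as well as monotone ones. After a short random prefix, the two classes have exactly the same optimal ratio.

We have not determined the exact ratio offline or in random order. The natural question is whether $\alpha^\star$ can be raised to $1-1/e$. Theorem 3 shows that the constant $2-\sqrt2$ cannot be improved by reserves built from a short prefix alone. One possible route is to combine our two solutions element by element instead of choosing between them. Knapsack constraints and near-linear memory also remain open.

## A Proofs for Section 2

**Proof of Proposition 1.** Write $\lambda=\lambda_b$ and $m=m_b$.

*Choosing a run.* Posimodularity applied to $O\cup Z$ and $O$ gives $\Delta(O\mid Z)\ge-f(O)$. As the reserve grows, the marginal value of $O$ on it therefore decreases from $f(O)$ to no less than $-f(O)$. In some run it decreases by an amount $\zeta$ with $0\le\zeta\le2f(O)/r$.

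Fix that run. Let $Z^-$ be the reserve before it, let $v_1,\dots,v_m$ be its choices, and let $H_i$ be the set $H$ after $i$ steps. Put

$$h_i=f(H_i),\qquad a_i=f(A\cup H_i),\qquad u_i=\Delta(H_i\mid Z^-).$$

The sets $O$, $Z^-$ and $H_i$ are pairwise disjoint, so submodularity gives

$$\begin{aligned}f(O\cup H_i)-f(O)&\ge\Delta(H_i\mid O\cup Z^-)\\&=u_i+\Delta(O\mid Z^-\cup H_i)-\Delta(O\mid Z^-)\ \ge\ u_i-\zeta.\end{aligned}\tag{7}$$

*Choosing $R$.* Let $d_i=a_i-a_{i-1}$. Let $\sigma$ be the larger of $0$ and the $b$-th largest $d_i$, and put $y=a_0+\sum_i(d_i-\sigma)_+$. Among the $b$ largest increments take the positive ones, and let $R$ consist of the corresponding $v_i$. These increments sum to $\sum_i(d_i-\sigma)_++b\sigma$. Adding the elements of $R$ to $A$ in their original order and using submodularity, we get

$$f(A\cup R)\ge y+b\sigma.\tag{8}$$

The definition of $y$ and the identity $h_i=a_i-\Delta(A\mid H_i)$ give

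$$a_i\le y+i\sigma,\qquad h_i\le y+i\sigma-\Delta(A\mid Z).\tag{9}$$

*Using domination.* Let $\xi_i=(\lambda-i)_+$. At step $i$, the chosen score is nonnegative and is at least the score of each element of $B$. As $|B|\le b$,

$$\begin{aligned}b(h_i-h_{i-1})+\xi_i(u_i-u_{i-1})&\ge\sum_{v\in B}\Big[\Delta(v\mid H_{i-1})+\frac{\xi_i}{b}\Delta(v\mid Z^-\cup H_{i-1})\Big]\\&\overset{(a)}\ge\Delta(B\mid A\cup H_{i-1})+\frac{\xi_i}b\Delta(B\mid Z)\\&\overset{(b)}\ge f(O)-\zeta+u_{i-1}-a_{i-1}+\frac{\xi_i}b\Delta(B\mid Z),\end{aligned}\tag{10}$$

where (a) is submodularity and (b) is (7).

*Summing.* Put $w_i=1$ for $i<m$, and $w_m=\lambda-m+1\in(0,1]$. Then

$$\sum_iw_i=\lambda,\qquad w_i\xi_i=\xi_i=\sum_{j>i}w_j,\qquad\sum_iw_i(i-1)=\sum_i\xi_i=b^2.$$

Since $u_0=0$, we have $\sum_i\xi_i(u_i-u_{i-1})=\sum_jw_ju_{j-1}$. So when we multiply (10) by $w_i$ and sum, all terms involving $u$ cancel. What remains is

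$$b\big[(1-w_m)h_{m-1}+w_mh_m\big]+\sum_iw_ia_{i-1}\ge\lambda(f(O)-\zeta)+b\,\Delta(B\mid Z).$$

By (9), the left side is at most

$$b\big[y+\lambda\sigma-\Delta(A\mid Z)\big]+\lambda y+b^2\sigma=(\lambda+b)(y+b\sigma)-b\,\Delta(A\mid Z).$$

Now use (8) and $\Delta(A\mid Z)+\Delta(B\mid Z)\ge\Delta(O\mid Z)$ to obtain

$$f(A\cup R)\ge\frac{\lambda f(O)+b\,\Delta(O\mid Z)}{\lambda+b}-\zeta.$$

The fraction is nondecreasing in $\lambda$, because $\Delta(O\mid Z)\le f(O)$. Substituting $\lambda\ge\sqrt2\,b$ finishes the proof. ∎

**Proof of Lemma 1.** Let $W$ attain the minimum in the definition of $\rho=\rho(O,V)$. Posimodularity applied to $W\cup Z$ and $W\cup Z'$ gives $\Delta(W\mid Z)+\Delta(W\mid Z')\ge0$. By submodularity,

$$\Delta(W\mid Z)=\Delta(O\mid Z)+\Delta(W\setminus O\mid O\cup Z)\le\Delta(O\mid Z)-\rho.$$

The same holds for $Z'$. Adding the two inequalities proves the lemma. ∎

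**Proof of Proposition 2.** Let $A=O\cap K$ and $B=O\setminus K$. If $B$ is empty, then $f_\tau(K)\ge f(O)$, which suffices because $\rho(O,V)\le f(O)$.

Otherwise choose $b\in\mathcal B$ with $|B|\le b\le(1+1/r)|B|$. Both $Z_b$ and $Z_b'$ dominate every element of $B$. Proposition 1 gives two subsets of $K$, each of size at most $(1+1/r)\tau$. By Lemma 1, their average value is at least the bracket in (2). Apply (1) to the better one. ∎

**Proof of Lemma 2.** Write $\rho=\rho(O,V)$ and $q=1-1/N$. On subsets of $V$, the function $S\mapsto f(O\cup S)-f(O)+\rho$ is nonnegative and submodular. Fact 1 gives

$$\mathbb E f(O\cup S_i)\ge f(O)-\rho+q^i\rho.$$

Since $f\ge0$ and $\theta\le1$, it follows that

$$\mathbb E f(S_{i+1})\ge q\,\mathbb E f(S_i)+\frac\theta N\big(f(O)-\rho+q^i\rho\big).$$

Unrolling gives $\mathbb E f(S_N)\ge\theta\big[(1-q^N)(f(O)-\rho)+q^{N-1}\rho\big]$, with $q^0=1$. The lemma follows from $q^N\le1/e\le q^{N-1}$ and $0\le\rho\le f(O)$. ∎

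**Proof of Proposition 3.** We maintain the distribution of $S_i$ explicitly, for $i=0,\dots,b$. Let $\mathcal S$ be its support. Among subsets of $V$ of size at most $b$, let $T$ maximize $\sum_{v\in T}\mathbb E\,\Delta(v\mid S_i)$.

Take variables $x(S,v)\ge0$ for $S\in\mathcal S$ and $v\in T\cup\{\bot\}$. Maximize $\sum x(S,v)f(S+v)$ subject to

$$\sum_vx(S,v)=\Pr[S_i=S]\quad(S\in\mathcal S),\qquad\sum_{S\not\ni v}x(S,v)\le\frac{\Pr[v\notin S_i]}b\quad(v\in T).$$

Take an optimal vertex, and let $S_{i+1}$ be $S+v$ with probability $x(S,v)$.

The second family of constraints gives $\Pr[v\notin S_{i+1}]\ge(1-1/b)\Pr[v\notin S_i]$. One feasible solution sets $x(S,v)=\Pr[S_i=S]/b$ for $v\in T$ and puts the remaining mass on $\bot$. For every $O\subseteq V$ with $|O|\le b$, its expected gain is

$$\frac1b\sum_{v\in T}\mathbb E\,\Delta(v\mid S_i)\ge\frac1b\,\mathbb E\,\Delta(O\mid S_i).$$

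So Lemma 2 applies with $N=b$ and $\theta=1$. We return the best set in the final support.

A vertex has at most $|\mathcal S|+b$ nonzero coordinates. Every support therefore has at most $1+b^2$ sets, and each of the $b$ steps uses $O(nb^2)$ queries. ∎

## B Proofs for Section 3

**Proof of Lemma 3.** Fix one step of one $b$-reserve, and condition on everything before its window. This fixes the scores. Each element that has not yet arrived falls in the window independently, with probability at least $1/(r^2m_b)$.

List these elements by decreasing score. Any element whose score exceeds the chosen score precedes, in this list, every element of the window. The expected number of such elements is at most $r^2m_b$. Summing over all steps gives $2\sum_br^3m_b^2=O(r^4k^2)$. ∎

**Proof of Proposition 4.** Let $N=rk$ and $q=1-1/N$. We first analyze a process with fresh samples, and then simulate it exactly in the stream.

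*The process.* Maintain sets $L_0,\dots,L_N$, initially empty, with $|L_j|\le j$. In round $i=1,\dots,N$, draw a fresh set $R_i$ that contains each element of $V$ independently with probability $1/N$.

For each $j<N$, the *winner* $v_j$ maximizes $f(L_j+v)$ over $v\in R_i\cup\{\bot\}$, with ties broken by a fixed order. Simultaneously for all $j<N$, replace $L_{j+1}$ by the better of $L_{j+1}$ and $L_j+v_j$. The output $D$ is the set of all elements that ever win, so $|D|\le N^2$.

*Its value.* Let $C_i$ count the rounds up to $i$ whose sample meets $O$. Let $S_i$ be the set $L_{C_i}$ after round $i$. Since $S_i\subseteq R_1\cup\dots\cup R_i$, we have $\Pr[v\in S_i]\le1-q^i$.

The value $f(S_i)$ never decreases. If $R_{i+1}\cap O=\{o\}$, it increases by at least $\Delta(o\mid S_i)_+$. This event is independent of the past and has probability at least $(1-1/r)/N$. Hence Lemma 2 applies with $\theta=1-1/r$.

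We have $S_N\subseteq D$ and $|S_N|\le C_N$, so (1) gives

$$f(S_N)\le f_\tau(D)+f_\tau(\mathcal U)\,(C_N-\tau)_+/\tau.$$

The variable $C_N$ is binomial with mean at most $\tau$. Thus $\mathbb E(C_N-\tau)_+\le\sqrt{\operatorname{Var}C_N}\le\sqrt\tau$, and the process satisfies the claimed bound.

*The simulation.* Split the stream into $N$ consecutive windows with multinomial lengths. Each element then has an independent uniform window. Record all winners; this record determines all past sets $L_j$.

Say that $v$ *beats* round $l$ if adding $v$ to the sample of that round would have changed one of its winners. This can be tested from the record. Let $n_i(v)$ be the number of rounds before $i$ that $v$ beats. Form the sample of round $i$ as follows:

- Admit each earlier winner with probability $1/N$, using a fresh coin.
- Admit each element $v$ of window $i$ with probability $q^{n_i(v)}$.

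Only past winners and the current leaders need to be stored.

Fix a possible record of the rounds before $i$. It occurs exactly when each element is admitted in every round that it wins, and in no round that it beats. With the record fixed, each of these conditions involves only that element's window and coins. The elements are therefore independent conditional on the record.

An earlier winner is admitted in round $i$ with probability $1/N$. For any other element $v$, its condition has probability

$$1-\frac1N\sum_{j=0}^{n_i(v)-1}q^j=q^{n_i(v)}.$$

The event that $v$ lies in window $i$ and is admitted implies this condition, and has probability $q^{n_i(v)}/N$. So $v$ too is admitted with conditional probability $1/N$. By induction on $i$, the record, and hence $D$, has the same distribution as in the process with fresh samples. ∎

**Proof of Proposition 5.** Let $G(t,s,x)$ be the second term in the minimum defining $g$, for $t\ge0$ and $s,x\in[0,1]$. Its partial derivatives are

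$$\partial_xG=\psi(t+\delta),\qquad\partial_sG=\varphi'(t+\min\{s,\delta\}),$$

$$\partial_tG=\varphi'(t+\min\{s,\delta\})+(s-\delta)_+\varphi''(t+\delta)+x\,\psi'(t+\delta).$$

The first two are nonnegative and nonincreasing in every variable. The third is continuous, and it is nonincreasing in $s$ and $x$ because $\varphi''\le0$ and $\psi'\le0$. For its dependence on $t$ there are two ranges.

- If $t+\delta<\sqrt2$, its derivative in $t$ is $-\beta+x\beta\le0$.
- If $t+\delta\ge\sqrt2$, it equals $\varphi'(t+s)$ for $s\le\delta$, and $(1-s+\delta)\varphi'(t+\delta)$ for $s\ge\delta$. Both are nonnegative and nonincreasing in $t$.

Thus $\partial_tG$ is nonincreasing in $t$ and nonnegative everywhere. It follows that $G$ induces a monotone submodular set function, which vanishes at $\emptyset$. Truncation at $1-\delta$ preserves both properties. This proves the claims about $g$.

The function $f$ is a convex combination of two values of $g$. Complementing $S$ exchanges its two terms, so $f$ is symmetric. Write $S_0=S\setminus Q$ and $\bar S_0=(Y+v^*)\setminus S$. The marginal value of an element $v\in\bar S_0$ is

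$$(1-z)\big[g(S_0+v)-g(S_0)\big]-z\big[g(\bar S_0)-g(\bar S_0\setminus\{v\})\big].$$

Since $g$ is monotone and submodular, this is nonincreasing in $S_0$ and in $z$. The marginal value of an element of $Q\setminus S$ is $[g(\bar S_0)-g(S_0)]/n_0$, which is also nonincreasing in $S$. Hence $f$ is submodular. ∎
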